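# Fast Rates and the Price of Unknown Margins for MV-sets on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomalies among multivariate extremes can be detected by estimating a minimum volume set (MV-set) of the angular measure. With $k$ extremes per coordinate and $N$ candidate sets, existing guarantees lose a mass of order $\sqrt{\log N/k}$ or more, and require either known margins or geometric restrictions on the candidates. We allow unknown margins and arbitrary Borel candidates, in fixed dimension $d$. Assume that the tail of the copula has a bounded $\beta$-Hölder polar density, that the angular density has level exponent $\gamma$, where $0<\beta\le1$ and $0\le\gamma\le1$, and that the finite-threshold MV-set is a candidate. A procedure based on randomized ranks then loses a mass of order
$$k^{-1/2}+k^{-\beta(1+\gamma)/2}+(\log N/k)^{(1+\gamma)/(2+\gamma)},$$
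with an extra factor $\log k$ in the first term if $\beta(1+\gamma)=1$ and $\beta<1$. If the angular density is also $\beta$-Hölder in the usual metric, paving the sphere caps the last term at $k^{-\beta(1+\gamma)/(2\beta+d-1)}$. Apart from that logarithm, the resulting rate is minimax. Its second term is caused by the margins: if the density is merely bounded, no procedure is uniformly consistent, even for $N=2$.

## 1 Introduction

In a monitored system, a large measurement need not signal a fault. Often the informative feature is the relative size of the coordinates. Thomas, Clémençon, Gramfort and Sabourin [14] formalized this idea by standardizing the margins, projecting the largest observations on a sphere, and estimating a set of directions with prescribed mass $\alpha$ and least volume. Their Theorem 1, modelled on [13], concerns a finite class $\mathcal G$. The estimate has no more volume than the best feasible member of $\mathcal G$, and its mass falls short of $\alpha$ by $O(\sqrt{\log|\mathcal G|/k})$. The analysis treats the margins as known.

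The closest later work is that of Clémençon, Jalalzai, Lhaut, Sabourin and Segers [4]; see also the survey [5]. They handle ranks, with a tolerance of order $\sqrt{V/k}+(\log k)/\sqrt k$ plus a bias term, where $V$ is the VC dimension of an auxiliary class of framing sets. They need no density, but the candidates must avoid the boundary of the sphere and have boundary layers of small mass. In both results the tolerance is a square root of complexity over sample size.

We show that this square root can be improved, and we determine what the margins cost. Under smoothness and level conditions, we obtain faster rates without known margins or any geometric condition on the candidates. Lower bounds match them, up to a logarithm on one critical curve of parameters. For example, take a Lipschitz angular density of level exponent one, a bounded polar density, and $d\ge3$. We prove that the rank-based paving algorithm of [14], run with a smaller tolerance, competes with all Borel sets at the optimal rate $k^{-2/(d+1)}$. The earlier tolerance leads to $k^{-2/(d+3)}$.

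Several ingredients are classical. The level condition and its use for fast rates come from [10, 8, 1, 11], and fast rates under a mass constraint appear in [6]. Randomized ranks are a form of the distributional transform [12], framing goes back to [7], and rank-based copula density estimation is studied in [2]. The new steps are a pointwise bound on the distortion of the angular density by randomized ranks, a sharper bound on the distortion of the mass of the MV-set, and a lower bound that hides a change of MV-set in a change of margins.

Section 2 fixes notation. Section 3 gives the procedure and the upper bounds, and Section 4 the lower bound. All proofs are in the Supplementary Material after the references.

## 2 Background and Preliminaries

Let $d\ge2$, $D=d-1$ and $\mathbb S=\{\theta\in(0,1]^d:\max_j\theta_j=1\}$. This sphere has $d$ faces $\{\theta_j=1\}$, and its Lebesgue measure $\lambda$ has total mass $d$. For vectors with positive entries, put $\varrho(u,v)=\max_j|\log(u_j/v_j)|$. Operations on vectors are componentwise.

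### 2.1 MV-sets and Anomaly Detection

Consider a finite measure $\Phi$ on $\mathbb S$ with density $\phi$, and let $0<\alpha<\Phi(\mathbb S)$. Fix a level $\tau>0$ and a set $\Omega^*$ with
$$\{\phi>\tau\}\subset\Omega^*\subset\{\phi\ge\tau\},\qquad \Phi(\Omega^*)=\alpha .$$
Every Borel set $\Omega$ satisfies the excess-mass identity
$$\mathcal E(\Omega):=\int_{\Omega\triangle\Omega^*}|\phi-\tau|\,d\lambda=\alpha-\Phi(\Omega)+\tau\{\lambda(\Omega)-\lambda(\Omega^*)\}.\tag{1}$$
Hence $\Omega^*$ has least volume among the sets of mass at least $\alpha$. Directions outside this MV-set are regarded as abnormal.

### 2.2 Multivariate Extreme Value Theory

We observe $n$ independent copies of a vector $X$ with unknown continuous margins $F_j$. Let $U^{(j)}=1-F_j(X^{(j)})$, so that $1/U$ is the usual Pareto standardization. Put $t=n/k$ and use the polar coordinates
$$s(u)=t\min_ju_j,\qquad \theta(u)=(\min_ju_j)/u,\qquad u=s/(t\theta).$$
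The angular measure at threshold $t$ is
$$\Phi_t(\Omega)=t\,\mathbb P\{s(U)<1,\ \theta(U)\in\Omega\}.$$
Under regular variation it converges weakly to the limiting angular measure as $t\to\infty$. As in [14], the target is $\Phi_t$. From now on, $\phi,\tau,\Omega^*$ and $\mathcal E$ refer to it.

Let $\nu$ be the measure $ds\otimes\lambda(d\theta)$. In the variable $u$, it has Lebesgue density $\nu(u)=t(\min_ju_j)^{d+1}/\prod_ju_j^2$. The tail region is $\mathcal T=\{u\in(0,1)^d:s(u)<2\}$.

## 3 MV-set Estimation on the Sphere

The assumptions involve $\beta,\gamma\in[0,1]$ and $L\ge d$.

- **B1.** On $\mathcal T$, the measure $t\,\mathbb P(U\in\cdot)$ has a density $g\le L$ with respect to $\nu$, called the polar density.
- **B2.** $|g(u)-g(u')|\le L\varrho(u,u')^\beta$ on $\mathcal T$.
- **B3** (level condition). $\lambda\{|\phi-\tau|\le y\}\le Ly^\gamma$ for all $y>0$.
- **B4** (used for pavings). $|\phi(\theta)-\phi(\theta')|\le L\|\theta-\theta'\|_\infty^\beta$ on $\mathbb S$.

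Under B1 we use the version
$$\phi(\theta)=\int_0^{1\wedge t\min_j\theta_j}g\big(s/(t\theta)\big)\,ds.\tag{2}$$
Assumption B3 is void for $\gamma=0$, and $\gamma=1$ corresponds to crossing the level $\tau$ with nonzero slope.

For example, let $U$ have a Clayton copula with parameter $\vartheta\ge1$. Then $g\le C\prod_j\theta_j^{\vartheta-1}$ and $\log g$ is $\varrho$-Lipschitz, so B1 and B2 hold with $\beta=1$, uniformly in $t$.

### 3.1 Empirical MV-sets on the Sphere

Ordinary ranks produce rational directions, so their empirical angular measure lives on a set of volume zero. They cannot serve for arbitrary Borel candidates. We therefore randomize the ranks, and compute each coordinate against a separate block of data.

**Algorithm 1** (angular MV-set from randomized ranks)

**Inputs:** the sample, $k$, $\alpha$, a tolerance $\psi$ and a class $\mathcal G$.

**Splitting:** Choose disjoint index sets $I_0,\dots,I_d$ of size $m=\lfloor n/(d+1)\rfloor$.

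**Standardization:** With independent uniform variables $\xi_{ij}$ on $(0,1)$, set
$$\widetilde U_i^{(j)}=\frac{\xi_{ij}+\#\{l\in I_j:X_l^{(j)}>X_i^{(j)}\}}{m+1},\qquad i\in I_0 .$$

**Thresholding:** Keep $\mathcal I=\{i\in I_0:k^{-1/2}\le s(\widetilde U_i)<1\}$, and form $\widehat\Phi=(t/m)\sum_{i\in\mathcal I}\delta_{\theta(\widetilde U_i)}$.

**Output:** a solution $\widehat\Omega$ of
$$\min_{\Omega\in\mathcal G}\lambda(\Omega)\quad\text{subject to}\quad\widehat\Phi(\Omega)\ge\alpha-\psi.\tag{3}$$

### 3.2 Main Result

For $\delta\in(0,1)$, write $x=2+\log(1/\delta)$ and $\eta=\sqrt{x/k}$. Set $\ell_k=\log k$ if $\beta(1+\gamma)=1$ and $\beta<1$, and $\ell_k=1$ otherwise. The constants $C$ and $k_0$ depend only on $(d,\beta,\gamma,L)$. Both upper bounds are stated for
$$k_0\le k\le n,\qquad x\le k^{1/(4d+2)}.\tag{4}$$
Let $\mathcal G_\alpha=\{\Omega\in\mathcal G:\Phi_t(\Omega)\ge\alpha\}$, assumed nonempty. The approximation error $a_{\mathcal G}=\tau\{\min_{\mathcal G_\alpha}\lambda-\lambda(\Omega^*)\}$ lies in $[0,Ld]$ and vanishes if $\Omega^*\in\mathcal G$.

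**Theorem 1.** *Assume B1–B3 with $\beta>0$, and (4). Let $\mathcal G$ be any finite class of Borel sets with $\log|\mathcal G|\le k$. Fix $\epsilon\in(0,1/3]$ and put*
$$b=\eta^\beta+\Big(\frac{x+\log|\mathcal G|}{k}\Big)^{1/(2+\gamma)},\qquad \psi_0=C\{\ell_k\eta+\epsilon^{-\gamma}b^{1+\gamma}\}.$$
*With probability at least $1-\delta$,*
$$|\widehat\Phi(\Omega)-\Phi_t(\Omega)|\le\epsilon\,\mathcal E(\Omega)+\psi_0\quad\text{for all }\Omega\in\mathcal G.\tag{5}$$
*On this event, for every $\psi\ge\psi_0+\epsilon a_{\mathcal G}$, problem (3) is feasible and*
$$\Phi_t(\widehat\Omega)\ge\alpha-3\psi,\qquad \lambda(\widehat\Omega)\le\min_{\Omega\in\mathcal G_\alpha}\lambda(\Omega).$$

**Remark 1** (Learning rate). Take $\beta=1$, $\gamma=0$ and $\epsilon=1/k$. This gives the rate $\sqrt{(x+\log|\mathcal G|)/k}$ of [14] with unknown margins, whether or not $\Omega^*\in\mathcal G$. If $\beta=\gamma=1$ and $\Omega^*\in\mathcal G$, the choice $\epsilon=1/3$ improves it to $\sqrt{x/k}+(\log|\mathcal G|/k)^{2/3}$. Up to $\exp(k^{1/4})$ candidates then cost no more, in order, than two.

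**Remark 2** (Known margins). If the $U_i$ are observed and used directly, the empirical measure is unbiased for $\Phi_t$. The proofs of Theorems 1 and 2 then apply without B2, without the term $\eta^\beta$, and with $\ell_k=1$.

### 3.3 Paving the Sphere

Divide each face into $J^D$ congruent cubic cells, and let $\mathcal G_J$ be the class of unions of cells. Let $\widehat\Phi_J$ spread the empirical mass of each cell uniformly over it. With $\widehat\Phi_J$ in place of $\widehat\Phi$, problem (3) over all Borel sets is solved by taking cells in decreasing order of mass and cutting the last one. Keeping that cell whole solves the problem over $\mathcal G_J$, as in [13, 14].

**Theorem 2.** *Assume B1, B3 and B4 with $\beta>0$, together with (4) and $xJ^D\le k$. Suppose that either*

*(i) B2 holds and $\widehat\Phi$ is given by Algorithm 1, or*

*(ii) $d\ge3$ and $\widehat\Phi=k^{-1}\sum_{i\le n}\mathbb I\{s(v_i)\le1\}\delta_{\theta(v_i)}$ is the ordinary rank estimator. Here $v_i=(1-\widehat F_j(X_i^{(j)}))_j$, the $\widehat F_j$ are the empirical margins, and $\theta(v_i)$ is arbitrary if $s(v_i)=0$.*

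*Let $b=\eta^\beta+J^{-\beta}+\eta J^{D/2}$ and $\psi\ge C(\ell_k\eta+b^{1+\gamma})$. Solve (3) with $\widehat\Phi_J$ over all Borel sets, over a finite class containing $\Omega^*$, or, if $d\ge3$, over $\mathcal G_J$. Then, with probability at least $1-\delta$,*
$$\Phi_t(\widehat\Omega)\ge\alpha-3\psi,\qquad\lambda(\widehat\Omega)\le\lambda(\Omega^*).$$

Case (ii) over $\mathcal G_J$ is exactly Algorithms 1–2 of [14]. Their term $(J^D/k)^{1/2}$ becomes $(J^D/k)^{(1+\gamma)/2}$. The choice $J=\lfloor(k/x)^{1/(2\beta+D)}\rfloor$ allows
$$\psi\asymp\ell_k\sqrt{x/k}+(x/k)^{\beta(1+\gamma)/\max(2,\,2\beta+d-1)}.$$

### 3.4 Application to Anomaly Detection

A new observation is standardized against $I_1,\dots,I_d$. It is accepted as a normal extreme if it passes the thresholding step and its direction belongs to $\widehat\Omega$. Given the training data, this has probability $\widetilde\Phi(\widehat\Omega)/t$, where $\widetilde\Phi$ is the mean of $\widehat\Phi$ given the blocks $I_1,\dots,I_d$.

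The proof of Theorem 1 also establishes (5) with $\widetilde\Phi$ in place of $\widehat\Phi$. Since $\mathcal E(\widehat\Omega)\le3\psi+a_{\mathcal G}$, we obtain $\widetilde\Phi(\widehat\Omega)\ge\alpha-5\psi$ on the same event. The guarantee thus covers the detector that can actually be computed.

## 4 Lower Bounds

Define
$$\psi^*(k,N)=k^{-1/2}+k^{-\frac{\beta(1+\gamma)}2}+\min\Big\{\Big(\frac{\log N}{k}\Big)^{\frac{1+\gamma}{2+\gamma}},\ k^{-\frac{\beta(1+\gamma)}{2\beta+d-1}}\Big\}.$$

**Theorem 3.** *Let $d\ge2$ and $\beta,\gamma\in[0,1]$. There are positive constants $L,c,k_0,t_0$, depending only on $(d,\beta,\gamma)$, with the following property. For $k\ge k_0$, $n\ge t_0k$ and $N\ge2$, there exist a mass $\alpha$, a class $\mathcal G$ of at most $N$ Borel sets, and a finite family of laws satisfying B1–B4, with $\Omega^*\in\mathcal G$ and $c\le\alpha\le\Phi_t(\mathbb S)-c$ for each law. Every estimator $\widehat\Omega$, possibly randomized and not restricted to $\mathcal G$, satisfies under one of these laws*
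$$\mathbb P\big\{\Phi_t(\widehat\Omega)<\alpha-c\,\psi^*(k,N)\ \text{ or }\ \lambda(\widehat\Omega)>\lambda(\Omega^*)\big\}\ge1/8 .$$

Fix $\delta<1/8$, $\beta>0$ and a sufficiently large $L$. The better of Theorems 1 and 2(i) attains $\psi^*$, up to the factor $\ell_k$ in its first term. Subject to that factor, $\psi^*$ is therefore the minimax tolerance under B1–B4, in the worst case over mass levels and over classes of size $N$ containing $\Omega^*$.

By Remark 2, the middle term is the price of unknown margins. For fixed $N$, it worsens the exponent of $k$ exactly when $\beta(1+\gamma)<1$. For unrestricted candidates, it does so exactly when $d=2$ and $\beta<1/2$. For $\beta=\gamma=0$ the assumptions reduce to B1 and $\psi^*\ge1$, so boundedness alone cannot support a version of Theorem 1 of [14] with unknown margins.

## 5 Conclusion

Under B1–B4, the tolerance needed for an angular MV-set has three parts, which come from calibrating the mass, estimating the margins and selecting the set. The constants are not explicit and depend on $d$, and the choice of tolerance uses $(\beta,\gamma,L)$ and a bound on $a_{\mathcal G}$. Adaptation to these quantities remains open, as does the necessity of $\ell_k$.

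## References

[1] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35, 2007.

[2] F. Autin, E. Le Pennec and K. Tribouley. Thresholding methods to estimate the copula density. arXiv:0802.2424, 2008.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Clémençon, H. Jalalzai, S. Lhaut, A. Sabourin and J. Segers. Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli*, 29, 2023.

[5] S. Clémençon and A. Sabourin. Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984.

[6] S. Clémençon and N. Vayatis. Ranking the best instances. *JMLR*, 8, 2007.

[7] J. Einmahl, L. de Haan and V. Piterbarg. Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.*, 29, 2001.

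[8] E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 27, 1999.

[9] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[10] W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, 23, 1995.

[11] P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15, 2009.

[12] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, 139, 2009.

[13] C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 7, 2006.

[14] A. Thomas, S. Clémençon, A. Gramfort and A. Sabourin. Anomaly detection in extreme regions via empirical MV-sets on the sphere. *AISTATS*, 2017.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

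[16] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67, 1936.

# Supplementary Material

Constants may change from line to line, and $k_0$ is increased when necessary. We use two standard inequalities.

*Bernstein* [3]. Let $Y=(t/m)\sum_{i\le m}f_i$, where the $f_i$ are i.i.d., $|f_i|\le1$, $t\,\mathbb Ef_i^2\le\mu$ and $m/t\asymp k$. With probability at least $1-2e^{-y}$,
$$|Y-\mathbb EY|\le C\big(\sqrt{\mu y/k}+y/k\big).\tag{6}$$
For $y\ge2$, the right side also bounds the $L^y$ norm of $Y-\mathbb EY$.

*Rosenthal* [9, Theorem 4.1]. For independent centered $\zeta_i$ and $p\ge2$,
$$\Big(\mathbb E\Big|\sum\zeta_i\Big|^p\Big)^{1/p}\le C\Big\{\sqrt p\,\Big(\sum\mathbb E\zeta_i^2\Big)^{1/2}+p\Big(\sum\mathbb E|\zeta_i|^p\Big)^{1/p}\Big\}.\tag{7}$$

## A Fluctuations of the Margins

Let $W_{j,1}<\dots<W_{j,m}$ be the ordered values of $U_i^{(j)}$, $i\in I_j$, and set $W_{j,0}=0$, $W_{j,m+1}=1$. On an enlarged probability space, $W_{j,r}=\Gamma_{j,r}/\Gamma_{j,m+1}$, where $\Gamma_{j,r}=E_{j,1}+\dots+E_{j,r}$ is a sum of independent standard exponentials. For Algorithm 1, these arrays are also independent across $j$.

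This section does not use independence across $j$, so it also applies to the full sample, with $m=n$. In both cases $K=(m+1)/t$ lies in $[k/(d+1),2k]$.

Call $v$ an *image* of $u$ if, for each $j$, some $r_j$ satisfies
$$u_j\in[W_{j,r_j-1},W_{j,r_j}],\qquad (m+1)v_j\in[r_j-1,r_j].$$
Almost surely, $\widetilde U_i$ is an image of $U_i$. So is $v_i$ in Theorem 2(ii), with $m=n$. Put $\kappa=(d+1)/(2d)\in(1/2,3/4]$ and $\Delta(s)=C_1\eta\max(1,s^{-\kappa})$.

**Lemma 1.** *For a suitable $C_1$, there is an event $\mathcal A$ of probability at least $1-e^{-x}$ on which $|\Gamma_{j,m+1}/(m+1)-1|\le C\eta$ for all $j$, and every image $v$ of any $u$ satisfies:*

*(a) if $s(v)<k^{-1/2}$, then $s(u)<2k^{-1/2}$;*

*(b) otherwise, $\varrho(u,v)\le\min\{1/2,\Delta(s(u)),\Delta(s(v))\}$.*

*Proof.* Chernoff's bound and Doob's inequality give
$$\mathbb P\Big\{\max_{r\le R}|\Gamma_{j,r}-r|>\sqrt{2Ry}+y\Big\}\le2e^{-y}.$$
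Apply this for all $j$ and $i\in\mathbb Z$, with $R=2^{i+1}K$ and $y=x+|i|+\log(6d)$. The failure probabilities sum to at most $e^{-x}$. Since $\kappa>1/2$, on the remaining event $\mathcal A$,
$$|\Gamma_{j,r}/r-1|\le C\eta\max\{1,(K/r)^\kappa\}\qquad\text{for }K/(2\sqrt k)\le r\le m+1 .$$
The right side is at most $C\eta k^{3/8}$, which tends to zero by (4). A bound of the same form thus holds for $|\log((m+1)W_{j,r}/r)|$.

In case (a), some $r_j$ is at most $\lceil K/\sqrt k\rceil$, and the bound at that index gives the claim. In case (b), write $s=s(v)$. Every $r_j-1$ is at least $Ks/2$, and rounding adds a relative error of at most $C/(Ks)\le C\eta\max(1,s^{-\kappa})$. Hence $\varrho(u,v)\le C\eta\max(1,s^{-\kappa})\le1/2$. Finally, $s(u)$ and $s(v)$ differ by a factor less than two. ∎

For a suitable $C_2$, set
$$\mathcal N=\{u:s(u)<2k^{-1/2}\text{ or }|s(u)-1|\le C_2\eta\},\qquad\text{so that }\nu(\mathcal N)\le C\eta .$$
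On $\mathcal A$, an image $v$ of $u\notin\mathcal N$ has $s(v)\ge k^{-1/2}$, and $s(v)-1$ has the same strict sign as $s(u)-1$. Also, $s(v)\le1$ forces $u\in\mathcal T$. We shall use
$$\|\theta(u)-\theta(v)\|_\infty\le\varrho(\theta(u),\theta(v))\le2\varrho(u,v).$$
Write $\|Y\|_p=(\mathbb E|Y|^p\mathbb I_{\mathcal A})^{1/p}$. By Markov's inequality, $|Y|\le e\|Y\|_x$ on $\mathcal A$, outside an event of probability $e^{-x}$.

## B Averaging Along Rays

Given $u$ and the blocks $I_1,\dots,I_d$, let $v$ be the randomized image produced by Algorithm 1. For bounded $f$ on $\mathcal T$, define densities $Tf$ and $T_0f$ on $\mathbb S$ by
$$\int w\,Tf\,d\lambda=\int_{\mathcal T}f(u)\,\mathbb E_\xi\big[w(\theta(v))\mathbb I\{k^{-1/2}\le s(v)<1\}\big]\,\nu(du),$$
$$\int w\,T_0f\,d\lambda=\int_{\mathcal T}f(u)\,w(\theta(u))\mathbb I\{s(u)<1\}\,\nu(du).$$
We use the versions given by integration along rays. Then $T_0g=\phi$. On $\mathcal A$, the measure $\widetilde\Phi$ has density $Tg$ and total mass at most $t\,\mathbb P(U\in\mathcal T)\le2d$.

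**Lemma 2.** *If $|f|\le L_0$ and $|f(u)-f(u')|\le L_1\varrho(u,u')^{\beta'}$ with $0<\beta'\le1$, then for every $\theta\in\mathbb S$,*
$$\|Tf(\theta)-T_0f(\theta)\|_{3x}\le C(L_0\eta+L_1\eta^{\beta'}).$$

*Proof.* Let $I=[k^{-1/2},1\wedge t\min_j\theta_j)$, which may be empty. For $s\in I$, put $v=s/(t\theta)$ and $r_j=\lceil Ks/\theta_j\rceil$. The points that can be sent to $v$ form the box $R=\prod_j(W_{j,r_j-1},W_{j,r_j})$, which lies in $\mathcal T$ on $\mathcal A$. Thus $Tf(\theta)=\int_I\tilde f(s)\,ds$, where
$$\tilde f(s)=(m+1)^d\int_Rf(u)\frac{\nu(u)}{\nu(v)}\,du .$$
On $\mathcal A$ we have $(m+1)^d\operatorname{Leb}(R)=(1+O(\eta))\Pi(s)$, with $\Pi(s)=\prod_jE_{j,r_j}$. Since $\log\nu$ is $\varrho$-Lipschitz, Lemma 1 gives
$$|\tilde f(s)-\Pi(s)f(v)|\le C(L_0\eta+L_1\eta^{\beta'})\,s^{-\kappa}\,\Pi(s).\tag{8}$$

We claim that every bounded deterministic $w$ satisfies
$$\Big\|\int_Iw(s)(\Pi(s)-1)\,ds\Big\|_{3x}\le C\eta\sup_I|w|.\tag{9}$$
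Let $\zeta_i$ be the part of this integral over $[(i-1)/K,i/K)$. There are at most $K+1$ such terms. They are centered, by independence across coordinates, and have $L^p$ norm at most $2p^d\sup|w|/K$ for $p\ge1$.

If $|i-i'|\ge2$, then $\zeta_i$ and $\zeta_{i'}$ involve disjoint sets of exponentials, because $\theta_j\le1$. Apply (7) separately to the even and odd indices, with $p=3x\ge6$. The resulting bound is $C\sup|w|\,(\eta+x^{d+1}k^{-5/6})$, and (4) gives (9).

Now use (9) with $w(s)=f(s/(t\theta))$, and with $w(s)=s^{-\kappa}\le k^{3/8}$. The second choice yields $\|\int_Is^{-\kappa}\Pi\,ds\|_{3x}\le4+C\eta k^{3/8}\le C$. Integrating (8) completes the proof, since the range $s<k^{-1/2}$ contributes at most $L_0\eta$ to $T_0f$. ∎

Lemma 2 alone bounds the error in the mass of $\Omega^*$ by $\eta^\beta$. The next lemma improves this by pairing the regularity of $g$ with that of $\Omega^*$ at each scale, in the spirit of Young's integral [16].

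**Lemma 3.** *Under B1–B3,* $\ \|\widetilde\Phi(\Omega^*)-\alpha\|_x\le C(\ell_k\eta+\eta^{\beta(1+\gamma)})$.

*Proof.* For $\beta=1$, integrate Lemma 2. Suppose that $\beta<1$, and write $\Lambda(w,f)=\int w(Tf-T_0f)\,d\lambda$. We must bound $\Lambda(\mathbb I_{\Omega^*},g)$.

By (2), B1 and B2, $|\phi(\theta)-\phi(\theta')|\le2L\varrho(\theta,\theta')^\beta$. Let $\chi_h=(1-\varrho(\cdot,\Omega^*)/h)_+$ and $h_i=2^{-i}$, and choose $i_*$ with $\eta/2<h_{i_*}\le\eta$. Decompose
$$\mathbb I_{\Omega^*}=\sum_{i=0}^{i_*}w_i+w_*,\qquad w_0=\chi_1,\quad w_i=\chi_{h_i}-\chi_{h_{i-1}},\quad w_*=\mathbb I_{\Omega^*}-\chi_{h_{i_*}} .$$
Each $w_i$ is bounded by one, is $(2/h_i)$-Lipschitz for $\varrho$, and vanishes outside $\{|\phi-\tau|\le Ch_i^\beta\}$. By B3, that set has volume at most $Ch_i^{\beta\gamma}$. Likewise, $w_*$ vanishes outside a set of volume $C\eta^{\beta\gamma}$. Lemma 2 therefore gives $\|\Lambda(w_*,g)\|_x\le C\eta^{\beta(1+\gamma)}$.

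Fix $i$, write $h=h_i$, and set
$$g_h(u)=\inf_{u'\in\mathcal T}\{g(u')+Lh^{\beta-1}\varrho(u,u')\}.$$
This function is $Lh^{\beta-1}$-Lipschitz, with $0\le g_h\le L$. Since $y^\beta\le h^\beta+h^{\beta-1}y$, we also have $0\le g-g_h\le Lh^\beta$. Lemma 2 with $\beta'=1$ gives
$$\|\Lambda(w_i,g_h)\|_x\le C\eta h^{\beta(1+\gamma)-1}.$$

For $\Lambda(w_i,g-g_h)$, we use the definitions of $T$ and $T_0$ directly, on $\mathcal A$. The set $\mathcal N$ contributes at most $Ch^\beta\eta$. Outside $\mathcal N$, the two radial indicators agree. For such $u$ with $s(u)<1$, and $\Delta=\Delta(s(u))$,
$$|w_i(\theta(v))-w_i(\theta(u))|\le C\min(1,\Delta/h)\,\mathbb I\{|\phi(\theta(u))-\tau|\le C(h+\Delta)^\beta\}.$$
By B3 and $\beta\gamma\le1$, the angular integral of the right side is at most $C\Delta h^{\beta\gamma-1}$. Since $\int_0^1\Delta(s)\,ds\le C\eta$, we obtain
$$|\Lambda(w_i,g-g_h)|\le C\eta h^{\beta(1+\gamma)-1}.$$
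Summing the geometric series over $i\le i_*$ proves the lemma. ∎

## C Proof of Theorem 1

**Lemma 4.** *Assume B3, and let $\epsilon>0$. Let $Z\ge0$ be a random function with $\|Z(\theta)\|_{3x}\le z$ for all $\theta$. On $\mathcal A$, outside an event of probability $e^{-x}$, every Borel set $\Omega$ satisfies*
$$\int_{\Omega\triangle\Omega^*}Z\,d\lambda\le\epsilon\,\mathcal E(\Omega)+C\epsilon^{-\gamma}z^{1+\gamma}.$$

*Proof.* The left side is at most $\epsilon\mathcal E(\Omega)+Y$, where $Y=\int(Z-\epsilon|\phi-\tau|)_+\,d\lambda$. Use $(Z-y)_+\le\min(Z,Z^3/y^2)$ and Minkowski's inequality, then B3 on dyadic ranges of $|\phi-\tau|$. This gives
$$\|Y\|_x\le z\int\min\Big\{1,\frac{(z/\epsilon)^2}{|\phi-\tau|^2}\Big\}\,d\lambda\le5Lz(z/\epsilon)^\gamma .$$
Markov's inequality concludes. ∎

*Error due to the margins.* Take $Z=|Tg-\phi|$. By Lemmas 2–4, on $\mathcal A$ and outside probability $2e^{-x}$, all Borel sets satisfy
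$$|\widetilde\Phi(\Omega)-\Phi_t(\Omega)|\le|\widetilde\Phi(\Omega^*)-\alpha|+\int_{\Omega\triangle\Omega^*}Z\,d\lambda\le\epsilon\mathcal E(\Omega)+C\{\ell_k\eta+\epsilon^{-\gamma}b^{1+\gamma}\}.\tag{10}$$

*Sampling error.* Let $M=x+\log|\mathcal G|$ and $b_1=(M/k)^{1/(2+\gamma)}\le2$. Given the exponentials, the $\widetilde U_i$ are i.i.d. Apply (6) to $\mathbb I_{\Omega^*}$ with $y=x$, and to each $\mathbb I_\Omega-\mathbb I_{\Omega^*}$ with $y=M$. On $\mathcal A$ and outside probability $4e^{-x}$, all $\Omega\in\mathcal G$ satisfy
$$|\widehat\Phi(\Omega)-\widetilde\Phi(\Omega)|\le C\Big\{\eta+\sqrt{b_1^{2+\gamma}\,\widetilde\Phi(\Omega\triangle\Omega^*)}+b_1^{2+\gamma}\Big\}.$$
Splitting according to whether $|\phi-\tau|\le b_1/\epsilon$ gives
$$\widetilde\Phi(\Omega\triangle\Omega^*)\le L\{L(b_1/\epsilon)^\gamma+\epsilon\mathcal E(\Omega)/b_1\}+\int_{\Omega\triangle\Omega^*}Z\,d\lambda .$$
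By $2\sqrt{yz}\le y+z$, the square root above is at most
$$C\Big\{\epsilon^{-\gamma}b_1^{1+\gamma}+\epsilon\mathcal E(\Omega)+\int_{\Omega\triangle\Omega^*}Z\,d\lambda\Big\}.$$
With (10), this proves (5) with $C\epsilon$ in place of $\epsilon$. Running the argument with $\epsilon/C$ gives (5) itself. The total failure probability is at most $7e^{-x}<\delta$.

*The guarantees.* Let $\Omega_0$ minimize the volume in $\mathcal G_\alpha$. By (1), $\mathcal E(\Omega_0)\le a_{\mathcal G}$, so (5) makes $\Omega_0$ feasible. Hence $\lambda(\widehat\Omega)\le\lambda(\Omega_0)$. Put $y=\alpha-\Phi_t(\widehat\Omega)$. Then (1) gives $\mathcal E(\widehat\Omega)\le y+a_{\mathcal G}$, and
$$y\le\psi+\epsilon(y+a_{\mathcal G})+\psi_0\le2\psi+\epsilon y.\tag{11}$$
Thus $y\le3\psi$. ∎

## D Proof of Theorem 2

Put $b_0=\eta J^{D/2}\le1$. Let $\omega$ be the cellwise average of $\mathbb I_{\Omega^*}$, and call a cell *mixed* if $0<\omega<1$ on it. By B4, $|\phi-\tau|\le LJ^{-\beta}$ on mixed cells, so their total volume is at most $CJ^{-\beta\gamma}$. Since $\omega-\mathbb I_{\Omega^*}$ has integral zero,
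$$\Big|\int\omega\,d\Phi_t-\alpha\Big|=\Big|\int(\omega-\mathbb I_{\Omega^*})(\phi-\tau)\,d\lambda\Big|\le CJ^{-\beta(1+\gamma)}.\tag{12}$$
We shall write $\widehat\Phi=\Phi'+\Phi''$, with nonnegative measures satisfying
$$J^D\|\Phi'(S)-\Phi_t(S)\|_{3x}\le Cb\quad\text{for every cell }S,\tag{13}$$
$$\Big\|\int\omega\,d(\Phi'-\Phi_t)\Big\|_x+\|\Phi''(\mathbb S)\|_x\le C(\ell_k\eta+b^{1+\gamma}).\tag{14}$$

*These bounds suffice.* Let $\phi'$ be the histogram density of $\Phi'$. By (13) and B4, $\|\phi'(\theta)-\phi(\theta)\|_{3x}\le Cb$. For every Borel set $\Omega$,
$$|\widehat\Phi_J(\Omega)-\Phi_t(\Omega)|\le\Phi''(\mathbb S)+\Big|\int\omega\,d\Phi'-\alpha\Big|+\int_{\Omega\triangle\Omega^*}|\phi'-\phi|\,d\lambda .$$
By (12), (14) and Lemma 4, with probability at least $1-\delta$ this is at most $\mathcal E(\Omega)/3+\psi/2$ for all $\Omega$. In particular, $\Omega^*$ is feasible.

For $\mathcal G_J$, let $\Omega_0$ consist of the cells where $\omega=1$, together with as many mixed cells as fit within the volume $\lambda(\Omega^*)$. Then $\mathcal E(\Omega_0)\le CJ^{-\beta(1+\gamma)}$ and $\Phi_t(\Omega_0)\ge\alpha-\mathcal E(\Omega_0)-LJ^{-D}$. When $d\ge3$, we have $D\ge\beta(1+\gamma)$, so $\Omega_0$ is feasible.

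In all cases $\lambda(\widehat\Omega)\le\lambda(\Omega^*)$, and (11) applies with $a_{\mathcal G}=0$.

*Case (i).* Take $\Phi'=\widehat\Phi$. Lemma 2 gives $J^D\|\widetilde\Phi(S)-\Phi_t(S)\|_{3x}\le C\eta^\beta$, and hence $J^D\|\widetilde\Phi(S)\|_{3x}\le C$. Conditional use of (6) gives $J^D\|\widehat\Phi(S)-\widetilde\Phi(S)\|_{3x}\le Cb_0$, which proves (13).

For (14), inequality (6) bounds the norm of $\int\omega\,d(\widehat\Phi-\widetilde\Phi)$ by $C\eta$. The remainder is
$$\widetilde\Phi(\Omega^*)-\alpha+\int(\omega-\mathbb I_{\Omega^*})(Tg-\phi)\,d\lambda .$$
Lemma 3 controls the first difference. By Lemma 2, the integral has norm at most $C\eta^\beta J^{-\beta\gamma}\le Cb^{1+\gamma}$.

*Case (ii).* Here $\eta J\le b_0$. Put $s_1=b_0^2+2k^{-1/2}$ and $\mathcal R=\{s_1\le s<1-C_2\eta\}$. On $\mathcal A$, every observation with $U_i\in\mathcal R$ is retained; let $\Phi'$ be their contribution. The other retained observations lie in $\mathcal N\cup\{s<s_1\}$, so B1 and (6) give $\|\Phi''(\mathbb S)\|_x\le C(\eta+b_0^2)$.

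The mean of $\Phi^\circ=k^{-1}\sum_i\mathbb I\{U_i\in\mathcal R\}\delta_{\theta(U_i)}$ has a density within $C(\eta+b_0^2)$ of $\phi$. By (6), both (13) and (14) hold with $\Phi^\circ$ in place of $\Phi'$. Passing from $\Phi^\circ$ to $\Phi'$ moves a direction with radial coordinate $s$ by at most $y=2\Delta(s)$. We count the observations for which this can matter.

The directions whose membership of a cell $S$ can change have volume at most $Cy(J^{-1}+y)^{D-1}$, including those on neighbouring faces. The corresponding deterministic subset of $\mathcal R$ has $\nu$-measure at most
$$C\int_{s_1}^{1\vee s_1}(\Delta J^{1-D}+\Delta^D)\,ds\le CJ^{-D}\{\eta J+(\eta J)^Ds_1^{1-\kappa D}\}\le CJ^{-D}b_0 .$$
Here we used $\kappa D>1$, $s_1\ge b_0^2$ and $D+2-2\kappa D\ge1$. By B1 and (6), $J^D\|\Phi'(S)-\Phi^\circ(S)\|_{3x}\le Cb_0$. This proves (13).

If a move changes $\omega$, the two cells involved together meet both $\Omega^*$ and its complement. Then $|\phi-\tau|\le C(J^{-1}+y)^\beta$ throughout the starting cell. In any cell, the proportion of directions that can leave is at most $C\min(1,Jy)$. By B3, the directions concerned have volume at most
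$$C\min(1,Jy)(J^{-1}+y)^{\beta\gamma}\le CyJ^{1-\beta\gamma}.$$
Integrating over $s$ and applying (6) gives
$$\Big\|\int\omega\,d(\Phi'-\Phi^\circ)\Big\|_x\le C(\eta J^{1-\beta\gamma}+\eta^2)\le C(b^{1+\gamma}+\eta),$$
which proves (14). ∎

## E Proof of Theorem 3

It suffices to treat the three terms of $\psi^*$ separately and select the largest. We use the two-point method and Assouad's argument [15]. The plateau with bumps adapts the constructions of [1, 11] to the moment constraints on angular measures. By (1), a set of mass at least $\alpha-\psi$ and volume at most $\lambda(\Omega^*)$ has $\mathcal E\le\psi$.

### E.1 Laws with a prescribed tail

Identify each face with $(0,1]^D$. Let $f\ge0$ be supported in $[1/4,3/4]^D$ on each face, with $\mu_j=\int\theta_jf\,d\lambda\in[0.9,1]$ for all $j$. Then $\int f\le4$. Take $t_0=128$.

Define $P_f$ as the law of $X=-Y$, where $Y$ is drawn as follows. With probability $16\int f/t$, set $Y=S/\Theta$, where $S$ is uniform on $(0,16)$ and $\Theta$ is independent with density proportional to $f$. Otherwise, draw $Y$ uniformly on $[64,65]^d$.

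The margins are continuous, and $\mathbb P(Y_j\le y)=\mu_jy/t$ for $0\le y\le16$. If $U\in\mathcal T$, then $S<4$ and all $Y_j\le16$, so $tU^{(j)}=\mu_jY_j$. On face $l$, standardization therefore acts by
$$s\mapsto\mu_ls,\qquad\theta_j\mapsto(\mu_l/\mu_j)\theta_j,\tag{15}$$
and it keeps the support inside that face. Thus $g(u)=\phi(\theta(u))$, where on each face $\phi$ is the linear rescaling of $f$ given by (15), multiplied by a constant Jacobian. If all $\mu_j=1$, then $\phi=f$. The supports avoid the edges, so B1, B2 and B4 follow from uniform supremum and $\beta$-Hölder bounds on $f$.

The squared Hellinger distance between $P_f$ and $P_{f'}$ is at most $(C/t)\int(\sqrt f-\sqrt{f'})^2$, including the contribution of the bulk weights. Hence
$$\mathrm{TV}(P_f^{\otimes n},P_{f'}^{\otimes n})^2\le Ck\int(\sqrt f-\sqrt{f'})^2\,d\lambda.\tag{16}$$

Call $f$ *balanced* if each face has mass $2/(d+1)$ and barycentre $o=(1/2,\dots,1/2)$. Then all $\mu_j=1$. Multiplying a balanced $f$ by $1+z_l$ on face $l$ gives
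$$\mu_j=1+\Big(z_j+\sum_lz_l\Big)\Big/(d+1),\tag{17}$$
which is an invertible affine function of $z$.

### E.2 A family of densities

Distances below are in the sup norm. Let $Q$ be a cube in face 1, centred at $o$, with side $4hq\le1/8$, where $q$ is a positive integer. On face 1, take $\tau(1-16\operatorname{dist}(y,Q))_+$, with $\tau$ chosen to give mass $2/(d+1)$. Then $2\le\tau\le\bar\tau$ for a constant $\bar\tau$ depending on $d$. On every other face, take the peak
$$p(y)=H(1-\|y-o\|/\rho)_+$$
of the same mass, where $\rho\le1/4$ is fixed so that $H\ge2\bar\tau$.

Divide $Q$ into $M=q^D$ cubes $Q_i$ of side $4h$. Cut each along the first axis into slabs $Q_{i1},\dots,Q_{i4}$ of width $h$. For $\sigma\in\{\pm1\}^M$ and $0<A\le1$, obtain $f_\sigma$ by adding
$$\sigma_i\,\varsigma_l\,(A/h)\operatorname{dist}(y,\partial Q_{il})\quad\text{on }Q_{il},\qquad(\varsigma_1,\dots,\varsigma_4)=(1,-1,-1,1).$$
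The addition has zero mass and zero first moments, so $f_\sigma$ is balanced. We shall always have
$$A\le Ch^\beta,\qquad\lambda(Q)\asymp A^\gamma.\tag{18}$$
The first relation bounds the $\beta$-Hölder constant. The second gives, for every level $z\ge1$ and $0<y\le1/2$,
$$\lambda\{|f_\sigma-z|\le y\}\le Cy+C\lambda(Q)\min(1,y/A)\le Cy^\gamma.\tag{19}$$
So B3 holds at all these levels. The mass $\alpha$ of $\Omega^*_\sigma=\{f_\sigma>\tau\}$ does not depend on $\sigma$. The peaks keep it bounded away from zero and from the total mass.

### E.3 The third term

Let $q$ be the largest integer with
$$q^D\le\min\{\log_2N,\ k^{(D-\beta\gamma)/(2\beta+D)}\}.$$
It is positive, since $\beta\gamma\le D$. Put $\zeta=(M/k)^{1/(2+\gamma)}$, $A=c_1\zeta$ and $4hq=\zeta^{\gamma/D}/8$. Then $h^D=32^{-D}/(k\zeta^2)$ and $\zeta\le k^{-\beta/(2\beta+D)}$, so (18) holds. Take $\mathcal G=\{\Omega^*_\sigma\}$, which has $2^M\le N$ members.

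If $\sigma$ and $\sigma'$ differ in one place, the right side of (16) is at most $CkA^2h^D\le Cc_1^2$. Choose $c_1$ so that the total variation is at most $1/2$.

For any set $\Omega$, the contributions of $Q_i$ to $\mathcal E(\Omega)$ under $\sigma_i=1$ and $\sigma_i=-1$ sum to $e_0=\int_{Q_i}|f_\sigma-\tau|\,d\lambda\asymp Ah^D$. Pairing neighbours shows that the contribution of $Q$ to $\mathcal E(\widehat\Omega)$ has expectation at least $Me_0/4$ for some $\sigma$. That contribution never exceeds $Me_0$, so it is at least $Me_0/8$ with probability at least $1/8$. Finally, $Me_0\asymp\zeta^{1+\gamma}$, which is the order of the third term.

### E.4 The second term

Assume $\beta(1+\gamma)<1$, since otherwise the first term dominates. Set
$$h=c_1k^{-1/2},\qquad A=h^\beta,\qquad q=\lfloor A^{\gamma/D}/(32h)\rfloor .$$
For large $k$, (18) holds, and $h=o(A)$ and $h=o(\lambda(Q))$. Let $f=f_{(1,\dots,1)}$.

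By (17), multiplying the faces by suitable factors $1+O(h)$ gives a function $f'$ with $\mu_2=(1+4h)^{-1}$ and all other $\mu_j=1$. By (16), the two sample laws are within total variation $1/2$ for small $c_1$.

Let $\phi'$ and $\Phi'_t$ be the angular density and measure of $P_{f'}$, and let $\tau'$ be its level at mass $\alpha$. On each face, $\phi'$ is obtained from $f$ by scalings with factors $1+O(h)$. Therefore, for large $k$,
$$\Phi_t'\{\phi'>\tau+A/20\}\le(1+Ch)\Phi_t\{f>\tau+A/40\}\le(1+Ch)(\alpha-c\lambda(Q))<\alpha,$$
$$\Phi_t'\{\phi'>\tau-A/20\}\ge(1-Ch)\Phi_t\{f>\tau-A/40\}\ge(1-Ch)(\alpha+c\lambda(Q))>\alpha .$$
Thus $|\tau'-\tau|\le A/20$, and (19) gives B3 for $P_{f'}$.

On face 1, where $y_1=\theta_2$, formula (15) yields
$$\phi'(y)=(1+O(h))\,f\big(y_1/(1+4h),y_2,\dots,y_D\big).$$
For $y\in Q$, the displacement $y_1-y_1/(1+4h)$ is within $h/4+O(h^2)$ of $2h$. Let $G$ consist of the points of the slabs $Q_{i4}$ at distance at least $3h/8$ from their boundaries. Then $\lambda(G)\ge c\lambda(Q)$, and $f-\tau\ge3A/8$ on $G$.

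The displacement carries each point of $G$ into a slab $Q_{i2}$, at distance at least $h/9$ from its boundary. Hence $\phi'\le\tau-A/10\le\tau'-A/20$ on $G$. So $G$ lies inside one MV-set and outside the other, and the two excesses of any set satisfy
$$\mathcal E(\Omega)+\mathcal E'(\Omega)\ge A\lambda(G)/20\ge c\,k^{-\beta(1+\gamma)/2}.$$
Let $\mathcal G$ consist of the two MV-sets. No set meets both guarantees with a mass deficit below half this bound. An estimator therefore fails with probability at least $1/4$ under one of the two laws.

### E.5 The first term

Let $f$ equal the peak $p$ on every face, and let $\alpha$ be the mass of $\Omega^*=\{f>H/2\}$. Let $\bar f$ be the balanced density made of peaks of radius $\rho/2$, so that all its mass lies in $\Omega^*$. Put $f'=(1-h)f+h\bar f$, with $h=c_1k^{-1/2}$.

Both densities are balanced. They are piecewise linear, with slopes bounded above and below on their supports, and their levels at mass $\alpha$ are at least one. They therefore satisfy B1–B4. By (16), the sample laws are within total variation $1/2$ for small $c_1$. Let $\mathcal G$ consist of the two MV-sets.

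Under $f'$, the set $\Omega^*$ has mass $\alpha+h(\int f-\alpha)$. Since $f'$ is bounded, removing the surplus shows that the MV-set of $f'$ has volume at most $\lambda(\Omega^*)-ch$. By (1), any set of that volume or less has mass at most $\alpha-cHh/2$ under $f$. The two guarantees are thus incompatible for a mass deficit below $cHh/2$, and one of them fails with probability at least $1/4$. ∎
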